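# Sharp distribution bounds for the error measure of variable sample size methods under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Variable sample size methods for problems with $m$ expectation constraints are steered by an error measure built from the trace of the sample covariance matrix. Suppose that the point and the sample sizes are fixed and that the constraint values are Gaussian. Then the accuracy of this measure, and its change between nested samples, are governed by a ratio of two weighted chi-square sums with common unknown weights. We characterize the largest and the smallest tail probability of this ratio over all weights, at every threshold and for all integer degrees of freedom. At thresholds above one, the maximum is attained by equal weights on a subset whose size we identify. The minimum is attained when all weights except possibly the largest are equal. Thresholds below one follow by reflection. A limiting case covers the range left open in the known extremal bounds for weighted gamma sums.

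**Keywords** variable sample size · equality constraints · error measure · Gaussian quadratic forms · extremal probabilities

## 1 Introduction

Consider the problem
$$\min_x f(x),\quad\text{subject to } h(x)=E(H(x,\xi))=0,$$
where $H$ takes values in $\mathbb R^m$. Let $\hat h_N(x)$ be the average of the first $N$ values $H(x,\xi_i)$. Krejić, Krklec Jerinkić and Rožnjik [7] raise or lower $N$ by comparing the progress of a line search with multiples of
$$\varepsilon^N(x)=1.96\,\frac{\hat\sigma_N(x)}{\sqrt N},\qquad \hat\sigma_N^2(x)=\frac1{N-1}\sum_{i=1}^N\|H(x,\xi_i)-\hat h_N(x)\|^2. \tag{1}$$
Measures of this kind come from problems with one sampled objective [1]. There, under Gaussian noise, the ratio of the error to the measure has a known law. With several constraints, its law depends on a covariance matrix that cannot be estimated from the small samples the method uses. We ask for the exact range of this law over all covariance matrices.

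The question leads to the tail probability
$$P(\lambda)=\Pr\big(R_{q,\nu}(\lambda)>t\big),\qquad R_{q,\nu}(\lambda)=\frac{\sum_{j=1}^m\lambda_j\,\chi^2_{q,j}/q}{\sum_{j=1}^m\lambda_j\,\chi^2_{\nu,j}/\nu}, \tag{2}$$
where all chi-square variables are independent, $\lambda_j\ge0$ and $\lambda\neq0$. Box [3] approximated this ratio by an $F$ variable. Geisser and Greenhouse [4] derived their conservative repeated measures test from that approximation.

The closest exact results we know concern a constant denominator, that is, $\nu=\infty$. For $q=1$, Székely and Bakirov [11] proved that the largest tail is always attained by equal weights on a subset. They also showed, with $m=2$, that the smallest tail need not be. Roosta-Khorasani, Székely and Ascher [10] found both extremes for general $q$ when $t<1$ or $t>1+1/q$, and used them to choose sample sizes in stochastic least squares methods. Their theorem leaves out $1\le t\le1+1/q$. Majorization results for such sums are given in [2,5,9].

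We treat both extremes of (2) at every threshold. For $t>1$ and integer $q,\nu$, the maximum is the largest of the $F$ tails
$$\pi_j(t)=\Pr(F_{jq,j\nu}>t),\qquad j=1,\dots,m.$$
If $q<\nu$, each $j$ is optimal for some $t$. The minimum is attained at $(\rho,1,\dots,1)$, and there are at most two candidates for $\rho\geq1$.

Differentiating a transform and using unimodality to limit the number of distinct weights are ideas from [11]. With a random denominator, the optimality condition involves both sides of a density, and unimodality alone no longer counts its solutions. We count them with a differential identity. We then resolve the case of two distinct weights with a cooperative linear system.

Section 2 connects (1) with (2), and Section 3 proves the bounds. Numerical values are given in Section 4 and conclusions in Section 5. Two computations are placed in the Appendix.

Divided differences of a function $w$ are written $w[p,z]$ and $w[p,p',z]$, with derivatives at repeated arguments.

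## 2 The Error Measure

**Assumption 1** *The point $x$ and the integers $2\le N<N'$ do not depend on the sample. The vectors $H(x,\xi_i)$ are independent and Gaussian, with mean $h(x)$ and covariance $\Sigma\ne0$.*

Let $\lambda$ be the vector of eigenvalues of $\Sigma$. We omit the argument $x$.

**Lemma 1** *Under Assumption 1,*
$$\frac{\|\hat h_N-\hat h_{N'}\|^2}{(1/N-1/N')\,\hat\sigma_N^2}\sim R_{1,N-1}(\lambda),\qquad
\frac{(N'-1)\hat\sigma_{N'}^2-(N-1)\hat\sigma_N^2}{(N'-N)\,\hat\sigma_N^2}\sim R_{N'-N,N-1}(\lambda).$$

*Proof* The Helmert vectors $Z_i=\sqrt{i/(i+1)}\,(H(x,\xi_{i+1})-\hat h_i)$ are independent $\mathcal N(0,\Sigma)$ vectors, and $(n-1)\hat\sigma_n^2=\sum_{i<n}\|Z_i\|^2$ for every $n$. The difference $\hat h_N-\hat h_{N'}$ is a linear combination of $Z_N,\dots,Z_{N'-1}$ with covariance $(1/N-1/N')\Sigma$. Diagonalizing $\Sigma$ gives both claims. □

Thus the event $\|\hat h_N-\hat h_{N'}\|>s\,\varepsilon^N$ has probability (2) with $q=1$, $\nu=N-1$ and $t=(1.96s)^2/(1-N/N')$. The second statistic describes how (1) changes when the cumulative sample grows. It involves arbitrary $q$, and thresholds near one are central to it, since $\hat\sigma_{N'}>\hat\sigma_N$ corresponds to $t=1$.

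The iterates of an algorithm depend on the sample, so Lemma 1 does not apply to them in general. For additive noise $H(x,\xi)=h(x)+\xi$, both statistics are independent of $x$, and this restriction on the point disappears.

## 3 Extremal analysis

We allow real degrees of freedom, subject to a condition that all pairs of positive integers satisfy.

**Assumption 2** *$q,\nu>0$, $q+\nu>1$, and either $\nu\ge2$ or $\nu\le q$.*

Two published results are used.

**(U)** Self-decomposable laws on $\mathbb R$ are unimodal [12]. In particular, this holds for linear combinations, with real coefficients, of independent gamma variables.

**(L)** Let a piecewise continuous function on $(0,\infty)$ be nonzero on some interval. The number of real zeros of its Laplace transform inside the region of convergence, counted with multiplicity, is at most its number of sign changes [8, Part V].

Fix $t>1$ and put
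$$a=q/2,\qquad b=\nu/2,\qquad c=tq/\nu,\qquad \delta=bc-a=q(t-1)/2>0.$$
By Assumption 2, $c<1$ implies $b\ge1$.

Until Theorem 1 we consider $r\ge2$ positive weights and write $p_j=1/\lambda_j$. Then $P=\Pr(S>0)$, where
$$S=\sum_{j=1}^r\lambda_j(A_j-cB_j),\qquad \Phi(s)=E(e^{sS})=\prod_{j=1}^r(1-s/p_j)^{-a}(1+cs/p_j)^{-b}.$$
Here $A_j$ and $B_j$ are independent gamma variables with shapes $a$ and $b$ and unit scale. Since $r(a+b)>1$, $\Phi$ is integrable on the imaginary axis. Hence $S$ has a continuous density $g$, which is positive and vanishes at infinity. For $p>0$ define
$$X(p)=a\int_0^\infty e^{-py}g(-y)\,dy,\qquad Y(p)=bc\int_0^\infty e^{-py}g(cy)\,dy,$$
$$D=X-Y,\qquad u(p)=pX(p),\qquad v(p)=pY(p),$$
$$K(p,z)=b\,v[p,z]-a\,u[p,z]-\frac{bc\,u(p)-a\,v(z)}{z+cp}-\frac{bc\,u(z)-a\,v(p)}{p+cz}.$$
Let $L_j=\lambda_j\,\partial/\partial\lambda_j$, acting with the argument $p$ held fixed.

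**Lemma 2** *We have*
$$L_jP=D(p_j),\qquad L_jD(p)=K(p,p_j), \tag{3}$$
$$L_jY(p)=-b\,v[p,p_j]+\frac{bc\,u(p_j)-a\,v(p)}{p+cp_j}, \tag{4}$$
$$pY'(p)=\sum_jL_jY(p),\qquad pD'(p)=\sum_jK(p,p_j). \tag{5}$$
*If $i\ne j$ and $p_i=p_j=p$, then*
$$(L_i-L_j)^2P=-2pD'(p). \tag{6}$$

*Proof* Write $\langle\psi\rangle=\frac1{2\pi}\int_{\mathbb R}\Phi(\mathrm iy)\psi(\mathrm iy)\,dy$. Fourier inversion gives
$$X(p)=\Big\langle \frac a{p-s}\Big\rangle,\qquad Y(p)=\Big\langle \frac{bc}{p+cs}\Big\rangle,\qquad P=\frac12+\mathrm{p.v.}\Big\langle\frac1s\Big\rangle.$$
Moreover,
$$L_j\Phi=\Phi\,s\Big(\frac a{p_j-s}-\frac{bc}{p_j+cs}\Big).$$
The factor multiplying $\Phi$ is bounded on the imaginary axis, as are its derivatives in the weights. So we may differentiate repeatedly under the integral. This gives $L_jP=D(p_j)$. Next use
$$\frac s{(p+\alpha s)(z+\beta s)}=\frac1{\beta p-\alpha z}\Big(\frac p{p+\alpha s}-\frac z{z+\beta s}\Big),\qquad\alpha,\beta\in\{-1,c\}.$$
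We obtain (4) and
$$L_jX(p)=-a\,u[p,p_j]-\frac{bc\,u(p)-a\,v(p_j)}{p_j+cp},$$
which completes (3).

The functions $X$ and $Y$ are unchanged when $p$ and all $p_j$ are multiplied by the same factor. Euler's relation then gives (5). Finally, $L_iL_jP=K(p_i,p_j)$ for $i\ne j$, and $L_i^2P=K(p_i,p_i)-p_iD'(p_i)$. This proves (6). □

For $w\in\{u,v\}$, let $K_w$ be the expression $K$ with both $u$ and $v$ replaced by $w$. Put $\tilde w(p)=p/w(p)$, so that $\tilde u=1/X$ and $\tilde v=1/Y$. The secant of $\tilde w$ through $p$ and $z$ has slope and intercept
$$\sigma_w(p,z)=\tilde w[p,z]>0,\qquad \iota_w(p,z)=\tilde w(z)-z\,\sigma_w(p,z)=\tilde w(p)\tilde w(z)\,w[p,z].$$
Substituting $\tilde w(p)=\iota_w+\sigma_wp$ and $\tilde w(z)=\iota_w+\sigma_wz$ into $K_w$ gives the factorization
$$K_w(p,z)=\frac{(1+c)\,w(p)w(z)}{(p+cz)(z+cp)}\,\Gamma_w(p,z),\qquad \Gamma_w=(a+b)(1-c)\,\iota_w-\delta(p+z)\,\sigma_w. \tag{7}$$

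**Lemma 3** *(a) If $D(p)=0$, then $v[p,z]>0$ for all $z>0$.*

*(b) Let $c<1$. If $p<p'$ are zeros of $D$, or if $p=p'$ is a multiple zero, then $\tilde u[p,p',z]\ge0$ for all $z>0$.*

*Proof* (a) Let $\ell=v(p)/(bc)$. Since $bc>a$, we have $u(p)/a>\ell$. As $u(p)/a$ is an average of $g$ over $(-\infty,0)$, $g$ exceeds $\ell$ somewhere there. By (U), there is $y_1\ge0$ such that $g(cy)-\ell$ is positive on $[0,y_1)$ and nonpositive afterwards. It is negative for large $y$, and its integral against $e^{-py}$ is zero. Therefore
$$v[p,z]=bcz\int_0^\infty\frac{e^{-(z-p)y}-e^{-(z-p)y_1}}{z-p}\,e^{-py}\,\big(g(cy)-\ell\big)\,dy>0,$$
where the fraction is read as $y_1-y$ if $z=p$.

(b) We have $u[p,p']=v[p,p']>0$. So the secant of $\tilde u$ through $p,p'$ is $z\mapsto\sigma(z+\theta)$ with $\sigma,\theta>0$. Consider
$$T(z)=X(z)-\frac1{\sigma(z+\theta)}=\int_0^\infty e^{-(z+\theta)y}\Big(a\,e^{\theta y}g(-y)-\frac1\sigma\Big)dy.$$

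We claim that $e^{\theta y}g(-y)$ is quasi-concave. Let $p_1=\min_jp_j$. If $\theta<p_1/c$, this function is proportional to the density of an exponential tilt of $-S$. The tilt is again a linear combination of independent gamma variables, so (U) applies. If $\theta\ge p_1/c$, the density of the summand $cB_1/p_1$ of $-S$, multiplied by $e^{\theta y}$, is nondecreasing on $\mathbb R$ because $b\ge1$. Convolution with the other summands preserves this property. The claim follows.

If $T\equiv0$, then $\tilde u$ is affine and we are done. Otherwise the bracket has at most two sign changes, while $T$ vanishes at $p$ and $p'$. By (L), $T$ has no other zeros and the bracket has the sign pattern $-,+,-$. Thus $T(z)<0$ for large $z$, and $T(z)/((z-p)(z-p'))<0$ for all $z>0$. Since
$$\tilde u(z)-\sigma(z+\theta)=-T(z)\,\tilde u(z)\,\sigma(z+\theta),$$
the assertion follows. □

By (3), the reciprocal weights at a critical point of $P$ are zeros of $D$. We now count these zeros.

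**Lemma 4** *Suppose that $D(p_j)=0$ for all $j$.*

*(a) If $c\ge1$, then $D$ has exactly one zero, and $D'<0$ there.*

*(b) If $c<1$, then $D$ has at most two zeros. If it has two, $p<p'$, then $D'(p)>0>D'(p')$.*

*Proof* Substitute $u=v+pD$, or $v=u-pD$, into the second identity in (5). Since $u(p_j)=v(p_j)$, we get
$$D'(p)+D(p)\sum_j\Big(\frac a{p-p_j}+\frac{bc}{p_j+cp}\Big)=\frac1p\sum_jK_v(p,p_j), \tag{8}$$
$$D'(p)+D(p)\sum_j\Big(\frac b{p-p_j}+\frac a{p+cp_j}\Big)=\frac1p\sum_jK_u(p,p_j). \tag{9}$$

(a) By Lemma 3(a) and (7), the right side of (8) is negative. At a zero that coincides with $n\ge0$ of the $p_j$, the left side equals $(1+na)D'$. Hence $D'<0$ at every zero, and there is only one.

(b) By (7), the right side of (9) is $W(p)J(p)$, where $W$ is smooth and positive and
$$J(p)=\sum_j\mu_j(p)\,\Gamma_u(p,p_j),\qquad \mu_j(p)\propto\frac{u(p_j)}{(p+cp_j)(p_j+cp)},\qquad\sum_j\mu_j(p)=1.$$

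Let $p<p'$ be zeros of $D$. Lemma 3(b) gives $\sigma_u(p',z)\ge\sigma_u(p,z)$, and hence $\iota_u(p',z)\le\iota_u(p,z)$. Thus $\Gamma_u(p',z)<\Gamma_u(p,z)$ for every $z>0$. In the same way, $\partial_p\Gamma_u(p,z)<0$ at a multiple zero. As $\Gamma_u$ is symmetric, $\Gamma_u(z,p_j)$ decreases with $p_j$ for every $z$.

If $p_i<p_j$, the ratio $\mu_j(p)/\mu_i(p)$ increases with $p$. So $\sum_j\mu_j(p)\Gamma_u(z,p_j)$ is nonincreasing in $p$ for fixed $z$. Together, these facts show that $J$ is strictly decreasing on the zero set of $D$, and that $J'<0$ at a multiple zero.

At a zero that coincides with $n$ of the $p_j$, equation (9) gives $(1+nb)D'=WJ$. If the zero is multiple, it also gives $(1+nb/2)D''=WJ'<0$. Hence the zeros are isolated, and $D$ is negative on both sides of a multiple zero.

Suppose that $D<0$ between consecutive zeros $p<p'$. Then $D'(p)\le0\le D'(p')$, so $J(p)\le J(p')$, a contradiction. Therefore $D>0$ between consecutive zeros, and both are simple. The middle one of three consecutive zeros would have to be multiple, so there are at most two. The signs of $D'$ follow. □

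It remains to study vectors with two distinct weights.

**Lemma 5** *Let $c<1$ and $\gamma=\delta/(1-c)$. Let $n_1$ weights equal $1$ and $n_2$ weights equal $1/\rho$, where $n_1,n_2\geq1$ and $r=n_1+n_2$. There are $1\le\tau_1\le\tau_2\le\infty$ such that $P$ is strictly increasing in $\rho$ on $(1,\tau_1)$, strictly decreasing on $(\tau_1,\tau_2)$, and strictly increasing on $(\tau_2,\infty)$. Moreover:*

*(a) if $n_1\ge n_2$, one can take $\tau_1=1$;*

*(b) if $2\gamma\sqrt{n_1n_2}\ge1$, then $P$ is strictly increasing on $(1,\infty)$;*

*(c) if $\gamma r<1$, then $\tau_1=1<\tau_2$.*

*Proof* A dot denotes $\rho\,d/d\rho$. Put $\kappa=\gamma/(a+b)$ and $\omega=\kappa(1+\rho)$. Scale invariance of $P$ gives $n_1D(1)+n_2D(\rho)=0$. Define
$$\Psi=\frac{D(1)}{n_2}=-\frac{D(\rho)}{n_1},\qquad\Theta=(1+\omega)Y(1)-(\rho+\omega)Y(\rho).$$
Then $\dot P=n_1n_2\Psi$. Both functions are smooth for $\rho>0$ and vanish at $\rho=1$. In the Appendix we derive the system
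$$\dot\Psi=\alpha_{11}\Psi+\alpha_{12}\Theta,\qquad\dot\Theta=\alpha_{21}\Psi+\alpha_{22}\Theta+\frac{\rho\,Y(\rho)}{1+\omega}\,\Xi(\rho), \tag{10}$$
$$\Xi(\rho)=\gamma\big((1+\kappa)(n_1\rho+n_2/\rho)+\kappa r\big)-(1+2\kappa).$$
Its coefficients are smooth on $(1,\infty)$, and $\alpha_{12},\alpha_{21}>0$ there. As $\rho\downarrow1$,
$$\alpha_{11}\sim\frac{-ra}{\rho-1},\quad\alpha_{12}\sim\frac{C}{\rho-1},\quad\alpha_{21}=O(1),\quad\alpha_{22}\sim\frac{-rb}{\rho-1},\quad\text{with } C>0. \tag{11}$$

The function $\Xi$ is strictly convex with positive second derivative, and tends to infinity. The transition matrices of (10) have positive entries, because $\alpha_{12},\alpha_{21}>0$. Variation of constants therefore gives the following property.

(I) If $\Psi,\Theta\ge0$ at some $\rho_0>1$ and $\Xi\ge0$ on $[\rho_0,\rho']$, then $\Psi,\Theta>0$ on $(\rho_0,\rho']$. The same holds with all three signs reversed.

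We also need the behaviour near $1$. Since $\Xi$ vanishes there to order at most two, $(\Psi,\Theta)$ vanishes to some finite order $l\ge1$. Let $(\psi,\vartheta)\neq0$ be its leading coefficient. By (10) and (11), $(l+ra)\psi=C\vartheta$, and $(l+rb)\vartheta(\rho-1)^{l-1}$ is asymptotic to a positive multiple of $\Xi$. So, immediately to the right of $1$, both $\Psi$ and $\Theta$ have the sign of $\Xi$.

If $\Xi\ge0$ on $(1,\infty)$, then $\Psi>0$ there by (I). Otherwise the set where $\rho>1$ and $\Xi<0$ is a bounded interval $(\rho_1,\rho_2)$.

*Case $\rho_1=1$.* By (I), $\Psi<0$ on $(1,\rho_2]$. Let $\tau_2$ be the first zero of $\Psi$ in $(1,\infty)$, or $\infty$ if there is none. At such a zero $\dot\Psi\ge0$, so $\Theta\ge0$ by (10). Then $\Psi>0$ afterwards by (I).

*Case $\rho_1>1$.* Now $\Psi>0$ on $(1,\rho_1]$. If $\Psi$ has no zero in $(1,\infty)$, we are done. Otherwise let $\tau_1$ be the first one, so that $\Theta(\tau_1)\le0$.

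- If $\tau_1<\rho_2$, then $\Psi<0$ on $(\tau_1,\rho_2]$ by (I), and we finish as in the first case.
- If $\tau_1\ge\rho_2$ and $\Theta(\tau_1)<0$, then $\Psi$ becomes negative. At its next zero, if any, $\Theta\ge0$, and $\Psi>0$ afterwards.
- If $\tau_1\ge\rho_2$ and $\Theta(\tau_1)=0$, then $\Psi>0$ after $\tau_1$.

This proves the monotonicity pattern. If $n_1\ge n_2$, then $\Xi$ increases on $[1,\infty)$, so the second case cannot occur. This gives (a). Parts (b) and (c) follow from
$$\Xi(\rho)\ge(1+2\kappa)(2\gamma\sqrt{n_1n_2}-1),\qquad\Xi(1)=(1+2\kappa)(\gamma r-1).\qquad\square$$

The next lemma, proved in the Appendix, locates the largest of the $\pi_j$.

**Lemma 6** *If $t>1$ and $0<j_1<j_2<j_3$, then $\pi_{j_2}(t)>\min\{\pi_{j_1}(t),\pi_{j_3}(t)\}$. If $q<\nu$, then $\pi_j(1)$ is strictly increasing in $j$.*

We can now prove the main result.

**Theorem 1** *Suppose that Assumption 2 holds, $m\ge2$ and $t>1$. Let $c=tq/\nu$.*

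*(i) The positive entries of every maximizer of $P$ are equal, and*
$$\max_\lambda P(\lambda)=\max_{1\le j\le m}\pi_j(t)=\pi_{j^*}(t).$$
*Here $j^*$ is the smallest $j<m$ with $\pi_j(t)\ge\pi_{j+1}(t)$, and $j^*=m$ if there is none. If $q(t-1)\ge1-c$, then $j^*=1$.*

*(ii) Up to order and scale, every minimizer of $P$ is $(\rho,1,\dots,1)$ with $1\le\rho<\infty$. The function $\rho\mapsto P(\rho,1,\dots,1)$ has at most one local minimizer in $(1,\infty)$. The global minimizer is $\rho=1$ if $q(t-1)\sqrt{m-1}\ge1-c$. It is larger than $1$ if $q(t-1)m/2<1-c$.*

*Proof* The function $P$ is scale invariant and continuous on the simplex, so both extremes are attained. The $r$ positive entries of an extremal vector form a local extremum in $r$ variables. If $r\geq2$, Lemma 4 applies to them.

(i) Let $c\ge1$ and $r\ge2$. By Lemma 4(a) and (6), every critical point has equal weights and satisfies $(L_1-L_2)^2P>0$. So the only maximizers have $r=1$, and $\pi_1>\pi_2$.

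Let $c<1$, and suppose that a maximizer has unequal positive weights. By Lemma 4(b), their reciprocals take exactly two values $p<p'$, with $D'(p')<0$. By (6), the value $p'$ occurs only once. The maximizer is therefore a local maximum, with $\rho>1$, of the family in Lemma 5 with $n_2=1$. This contradicts Lemma 5(a).

So the positive weights are equal, and Lemma 6 identifies $j^*$. If $c<1$ and $q(t-1)\ge1-c$, then $2\gamma\ge1$. Lemma 5(b) with $n_1=n_2=1$ gives $\pi_2<\pi_1$.

(ii) Suppose that a minimizer has $r<m$ positive entries, and add a weight $\eta>0$. If $r(a+b)>1$, dominated convergence gives
$$\frac{\partial P}{\partial\eta}=\Big\langle\frac a{1-\eta s}-\frac{bc}{1+c\eta s}\Big\rangle\longrightarrow-\delta\,g(0)<0\qquad(\eta\downarrow0),$$
where $g$ is the density for the original $r$ weights. This contradicts minimality. The only other possibility is $r=1$ and $a+b\le1$. Then $c>1$ by Assumption 2, and $\pi_2<\pi_1$ is again a contradiction. So all $m$ weights are positive.

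If $c\ge1$, Lemma 4(a) shows that the weights are equal. It also excludes critical points with $\rho>1$, since by symmetry and scale invariance a critical point along this family is a critical point of $P$.

If $c<1$ and the weights are not equal, their reciprocals take two values $p<p'$ with $D'(p)>0$. By (6), the value $p$ occurs only once. The remaining claims are Lemma 5 with $n_1=1$ and $n_2=m-1$. □

If $q<\nu$, every rank is needed in (i). By Lemma 6, the optimal $j$ is $m$ for $t$ near $1$, while it is $1$ for large $t$. Only adjacent indices can tie for the maximum, so by continuity each intermediate $j$ is optimal for some $t$.

The remaining thresholds follow from the identity
$$\Pr(R_{q,\nu}(\lambda)>t)=1-\Pr(R_{\nu,q}(\lambda)>1/t). \tag{12}$$
For integer degrees of freedom, (12) turns Theorem 1 into a description of both extremes for $t<1$. The extreme values at $t=1$ follow by continuity. The outcome is particularly simple when $q\le\nu$.

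**Corollary 1** *If $0<q\le\nu$, $q+\nu>1$ and $0<t\le1$, then $\pi_1(t)\le P(\lambda)\le\pi_m(t)$, and both bounds are attained.*

*Proof* For $t<1$, apply Theorem 1 to the right side of (12). Its parameter $c$ is $\nu/(tq)>1$, so its maximum has rank one and its minimum has equal weights. Then let $t\uparrow1$. □

Theorem 1 also gives the exact size of the Geisser–Greenhouse test [4] for Gaussian data with a common covariance matrix and $m\geq2$ contrasts. That test compares (2) with the upper $\alpha$-quantile $t$ of $F_{q,\nu}$. If $t>1$, its size is $\pi_{j^*}(t)$. This equals $\alpha$ if and only if $\pi_1(t)\ge\pi_2(t)$.

Finally, we cover the range omitted in [10, Theorem 2].

**Corollary 2** *Let $q>0$, $m\ge2$ and $t\ge1$. For $\lambda\geq0$, $\lambda\ne0$, put $Q(\lambda)=\Pr\big(\sum_j\lambda_j\chi^2_{q,j}/q>t\sum_j\lambda_j\big)$. Then*
$$\max_\lambda Q(\lambda)=\max_{1\le j\le m}\Pr(\chi^2_{jq}>jqt),\qquad\min_\lambda Q(\lambda)=\inf_{\rho\ge1}Q(\rho,1,\dots,1).$$
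*The minimum is attained at $\rho=1$ if $t\ge1+1/(q\sqrt{m-1})$.*

*Proof* On the simplex, the denominator in (2) has mean one and variance at most $2/\nu$. The function $Q$ is jointly continuous in $(\lambda,t)$. Hence $P\to Q$ uniformly in $\lambda$ as $\nu\to\infty$. Pass to the limit in Theorem 1 for $t>1$, and then let $t\downarrow1$. □

## 4 Numerical results

We evaluate the bounds for the first statistic of Lemma 1 with $m=3$ constraints and $N=3$, the initial sample size in [7]. Here $q=1$ and $\nu=2$. With $\beta=t/(t+2)$,
$$\pi_1=1-\sqrt\beta,\qquad\pi_2=(1-\beta)^2,\qquad\pi_3=1-\beta^{3/2}\Big(1+\tfrac32(1-\beta)+\tfrac{15}8(1-\beta)^2\Big).$$

| $t$ | $\pi_1$ | $\pi_2$ | $\pi_3$ | maximizer | minimizer |
|---|---|---|---|---|---|
| 0.5 | 0.5528 | 0.6400 | 0.6959 | $(1,1,1)$ | $(1,0,0)$ |
| 1.1 | 0.4043 | 0.4162 | 0.4191 | $(1,1,1)$ | $(\rho,1,1)$, $\rho>1$ |
| 1.2 | 0.3876 | 0.3906 | 0.3869 | $(1,1,0)$ | $(\rho,1,1)$, $\rho>1$ |
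| 1.5 | 0.3453 | 0.3265 | 0.3072 | $(1,0,0)$ | $(1,1,1)$ |
| 3.8474 | 0.1888 | 0.1170 | 0.0754 | $(1,0,0)$ | $(1,1,1)$ |

The maximizing rank passes through all three values. The last row corresponds to the event $\|\hat h_3-\hat h_{2000}\|>\varepsilon^3$, where 2000 is the full sample size in [7]. Under Assumption 1, its probability ranges over $[0.075,0.189]$, to three decimals. So no covariance matrix gives the level $0.05$ suggested by the constant $1.96$.

The test problems in [7] are obtained by evaluating deterministic constraints at $\xi x$, with a scalar Gaussian $\xi$. For affine constraints, a nonzero $\Sigma$ then has rank one, and the upper end of this range is attained.

## 5 Conclusions

For Gaussian constraint values, a fixed point and fixed sample sizes, the laws associated with the error measure (1) have sharp bounds that do not require knowledge of the covariance matrix. At thresholds above one, the upper bound is an explicit $F$ tail. The lower bound is the smaller of at most two values on a one-parameter family. For $m>2$ we have bounded, but not located exactly, the thresholds at which equal weights cease to be minimal. Non-Gaussian noise, and points or sample sizes selected from the same data, are not treated here.

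## 6 Appendix

**Derivation of (10) and (11).** Write $Y_1=Y(1)$ and $Y_2=Y(\rho)$. Then
$$u(1)=Y_1+n_2\Psi,\qquad u(\rho)=\rho(Y_2-n_1\Psi),\qquad V:=v[1,\rho]=\frac{\rho Y_2-Y_1}{\rho-1}.$$
By (3),
$$\dot\Psi=-K(1,\rho)=-K_v(1,\rho)-\Big(\frac{a(n_1\rho+n_2)}{\rho-1}-\frac{bcn_2}{\rho+c}+\frac{bcn_1\rho}{1+c\rho}\Big)\Psi.$$
In (7) we have $\delta(1+\rho)=(a+b)(1-c)\omega$ and $\iota_v-\omega\sigma_v=-\Theta/((\rho-1)Y_1Y_2)$. Hence $-K_v(1,\rho)=\alpha_{12}\Theta$, with
$$\alpha_{12}=\frac{(a+b)(1-c^2)\rho}{(1+c\rho)(\rho+c)(\rho-1)}>0.$$
This is the first equation of (10). By (4) and (5),
$$\dot Y_1=n_2\Big(bV-\frac{bc\rho(Y_2-n_1\Psi)-aY_1}{1+c\rho}\Big),\qquad
\dot Y_2=n_1\Big(-bV+\frac{bc(Y_1+n_2\Psi)-a\rho Y_2}{\rho+c}\Big).$$
Therefore
$$\dot\Theta=\kappa\rho Y_1-(1+\kappa)\rho Y_2+(1+\omega)\dot Y_1-(\rho+\omega)\dot Y_2$$
is a linear form in $(\Psi,Y_1,Y_2)$. The coefficient of $\Psi$ is
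$$\alpha_{21}=n_1n_2bc\Big(\frac{\rho+\rho\omega}{1+c\rho}-\frac{\rho+\omega}{\rho+c}\Big).$$
It is positive for $\rho>1$, since $1+c\rho<\rho+c$. For the other terms, decompose
$$(Y_1,Y_2)=\frac\Theta{1+\omega}\,(1,0)+\frac{Y_2}{1+\omega}\,(\rho+\omega,1+\omega).$$
The first vector contributes $\alpha_{22}\Theta$, with $\alpha_{22}=-rb/(\rho-1)+O(1)$. At the second vector, with $\Psi=0$, the formulas above give $V=\omega$, $\dot Y_1=n_2\gamma$ and $\dot Y_2=-n_1\gamma\rho$. So the linear form takes the value
$$-(1+2\kappa)\rho+n_2\gamma(1+\omega)+n_1\gamma\rho(\rho+\omega)=\rho\,\Xi(\rho).$$
This proves (10) and (11).

**Proof of Lemma 6.** Let $t\geq1$ and $\bar\beta=a/(a+b)$. Then $\pi_j$ is the probability that a $\mathrm{Beta}(ja,jb)$ variable exceeds $c/(1+c)\ge\bar\beta$. Put
$$y(\beta)=\bar\beta\log\frac{\bar\beta}\beta+(1-\bar\beta)\log\frac{1-\bar\beta}{1-\beta},\qquad y'(\beta)=\frac{\beta-\bar\beta}{\beta(1-\beta)}.$$
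Let $\bar\beta\pm d_\pm(y)$ be the two inverse branches, and let $y_0=y(c/(1+c))$. Changing variables gives
$$\pi_j=\frac{\int_0^\infty e^{-j(a+b)y}\,\varphi(y)\,(d_+^{-1}+d_-^{-1})\,dy}{\int_0^\infty e^{-j(a+b)y}\,(d_+^{-1}+d_-^{-1})\,dy},\qquad\varphi=\frac{d_-}{d_++d_-}\,\mathbf 1_{\{y>y_0\}}.$$
With $\zeta=(\beta-\bar\beta)^2/(\beta(1-\beta))$, on each branch we have
$$\frac{d}{dy}\log d_\pm=\frac1\zeta,\qquad\frac{d\zeta}{dy}-2(1+\zeta)=-\frac{(1-2\bar\beta)(\beta-\bar\beta)}{\beta(1-\beta)}.$$
Suppose that $a<b$. Then $e^{-2y}(1+\zeta)$ starts at $1$, decreases on the right branch and increases on the left branch. So $d_+/d_-$ is strictly increasing. Likewise, this ratio is decreasing if $a>b$ and constant if $a=b$. In all cases $\varphi$ is monotone on $(y_0,\infty)$.

Let $t>1$. For $\ell\in(0,1)$, the function $\varphi-\ell$ has at most two sign changes. By (L), $j\mapsto\pi_j-\ell$ has at most two zeros in $(0,\infty)$, counted with multiplicity. Suppose that $\pi_{j_2}\le\min\{\pi_{j_1},\pi_{j_3}\}$, and let $\ell$ be the minimum of $\pi_j$ on $[j_1,j_3]$. It is attained at an interior point, which is a double zero. Since $\pi_j\to0$ as $j\to\infty$, there is another zero in $[j_3,\infty)$, a contradiction.

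If $t=1$ and $a<b$, then $y_0=0$ and $\varphi$ is strictly decreasing. The derivative of $\pi_j$ in $j$ is $-(a+b)$ times the covariance of $y$ and $\varphi(y)$ under the weight above, so it is positive. □

## References

1. Bastin, F., Cirillo, C., Toint, P.L.: An adaptive Monte Carlo algorithm for computing mixed logit estimators, Comput. Manag. Sci. 3(1), 55–79 (2006)
2. Bock, M.E., Diaconis, P., Huffer, F.W., Perlman, M.D.: Inequalities for linear combinations of gamma random variables, Canad. J. Statist. 15, 387–395 (1987)
3. Box, G.E.P.: Some theorems on quadratic forms applied in the study of analysis of variance problems, II, Ann. Math. Statist. 25, 484–498 (1954)
4. Geisser, S., Greenhouse, S.W.: An extension of Box's results on the use of the F distribution in multivariate analysis, Ann. Math. Statist. 29(3), 885–891 (1958)
5. Hallman, E.: Extremal bounds for Gaussian trace estimation, arXiv:2411.15454 (2024)
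6. Karlin, S.: Total Positivity, Vol. I. Stanford University Press (1968). General reference for sign-change arguments such as (L).
7. Krejić, N., Krklec Jerinkić, N., Rožnjik, A.: Variable sample size method for equality constrained optimization problems, Optim. Lett. 12, 485–497 (2018)
8. Pólya, G., Szegő, G.: Problems and Theorems in Analysis II. Springer (1976)
9. Roosta-Khorasani, F., Székely, G.J.: Schur properties of convolutions of gamma random variables, Metrika 78, 997–1014 (2015)
10. Roosta-Khorasani, F., Székely, G.J., Ascher, U.M.: Assessing stochastic algorithms for large scale nonlinear least squares problems using extremal probabilities of linear combinations of gamma random variables, SIAM/ASA J. Uncertain. Quantif. 3, 61–90 (2015)
11. Székely, G.J., Bakirov, N.K.: Extremal probabilities for Gaussian quadratic forms, Probab. Theory Related Fields 126, 184–202 (2003)
12. Yamazato, M.: Unimodality of infinitely divisible distribution functions of class L, Ann. Probab. 6, 523–531 (1978)
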